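# A Short Proof of the Convergence Bound for Importance-Sampled CVaR Training with Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Lee, Kim and de Veciana (2025) bound the error of the stochastic subgradient method for Conditional Value-at-Risk (CVaR) minimization under importance sampling, assuming nonnegative, convex, smooth losses and bounded model parameters. Their proof invokes a general theorem on model-based optimization. We prove the same bound, for the same averaged iterate, from a second-moment estimate and one expanded square. Their average omits the initial point and includes the final one, so the classical analysis does not apply verbatim. We run that analysis one step past the end of the algorithm and discard the initial optimality gap. The proof is self-contained, and after $K+1$ updates it multiplies the original noise term by $(K+2)/(2K+2)\le 1$.

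## 1 Introduction

Risk-averse training seeks a model that performs well on rare, high-loss inputs. The RAMIS method of Kim et al. (2025) draws such inputs more often, using the loss of a pretrained model as a guide, and corrects for the bias with importance weights. Their main guarantee, Theorem 1, is an $O(1/\sqrt K)$ bound for nonnegative smooth convex losses and bounded parameters. It depends on the sampling distribution $q$ through one noise term $\hat v(q)$.

The bound concerns the average of the iterates $\phi_1,\dots,\phi_{K+1}$ obtained *after* each update. The classical subgradient argument controls the iterates $\phi_0,\dots,\phi_K$ held *before* each update. The earlier arguments known to us pass from one to the other by estimating how much the objective can change during a step. This requires Lipschitz continuity of the objective and adds an error at every iteration.

That estimate can be omitted. The last iterate $\phi_{K+1}$ is also the point held before one further update, which exists only in the analysis. The classical argument then bounds the sum of all $K+2$ optimality gaps. The unwanted gap at $\phi_0$ is nonnegative and can be dropped.

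Our contributions are as follows.

- We give a three-step proof of Theorem 1 of Kim et al. (2025) under its hypotheses (Assumption 1 below). It uses no stochastic models, proximal subproblems, Lipschitz continuity of the objective, or external convergence theorem.
- The same proof lowers the coefficient of the noise term from $1$ to $(K+2)/(2K+2)$.

## 2 Related Work

**Model-based analysis.** Kim et al. (2025) write their update as a proximal step on a linear model and verify four conditions, (B1)–(B4). They then apply Theorem 4.4 of Davis and Drusvyatskiy (2019), following the treatment of CVaR by Meng and Gower (2023). That theorem rests on a one-step lemma for general models, which uses Lipschitz continuity to reach the objective value after the update.

**Classical subgradient analysis.** Expanding the squared distance to a minimizer and telescoping is standard (Zinkevich, 2003; Nemirovski et al., 2009). Soma and Yoshida (2020) apply this analysis to CVaR with bounded Lipschitz losses on a bounded domain. Cesari and Colomboni (2026, Section 3.2) treat both averages for convex $G$-Lipschitz losses and step size $\eta$. They obtain the noise term $\eta G^2/2$ for the pre-update average and pay a further $\eta G^2$ to transfer it to the post-update average. This is the shortest earlier route to the post-update average that we know, but its coefficient $3/2$ is too large to give the bound of Kim et al.

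**Borrowed ingredients.** Using a step that the algorithm never takes is a known device; see the step size $h_{N+1}$ in Zamani and Glineur (2023, equations (1.2) and (2.4)). Bounding the gradient of a smooth nonnegative function by its value is the self-bounding property (Srebro et al., 2010). Choosing a sampling distribution to reduce the second moment of the gradient is studied by Zhao and Zhang (2015). The estimate that leads to $\hat v(q)$ is due to Kim et al. (2025), and we reprove it.

## 3 Preliminaries and Problem Formulation

### 3.1 Loss-Guided Importance Sampling

Let $p$ be the data density on $\mathbb R^{d_1}$. Let $\ell(\theta;\mathbf x)$ be a jointly measurable loss with parameter $\theta\in\mathbb R^{d_2}$; gradients of $\ell$ are taken in $\theta$. Samples come from a density $q$ that is positive wherever $p$ is. RAMIS takes $q(\mathbf x)\propto\varphi(\ell(\theta_0;\mathbf x))\,p(\mathbf x)$ for a pretrained parameter $\theta_0$ and a weighting function $\varphi$. The analysis does not use this form.

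### 3.2 The CVaR Objective

Fix a confidence level $\beta\in[0,1)$. For $\phi=(\theta,\alpha)\in\mathbb R^{d_2}\times\mathbb R$ and $q(\mathbf x)>0$, set

$$
r(\mathbf x)=\frac{p(\mathbf x)}{(1-\beta)\,q(\mathbf x)},\qquad
F_\beta(\phi;\mathbf x)=\alpha+r(\mathbf x)\big(\ell(\theta;\mathbf x)-\alpha\big)^+ .
$$

The objective is

$$
F_\beta(\phi)=\mathbb E_{\mathbf X\sim q}\big[F_\beta(\phi;\mathbf X)\big]
=\alpha+\frac1{1-\beta}\,\mathbb E_{\mathbf X\sim p}\big[(\ell(\theta;\mathbf X)-\alpha)^+\big]. \tag{1}
$$

Its minimum over $\alpha$ is the CVaR of the loss at level $\beta$ (Rockafellar and Uryasev, 2000). Throughout, $\phi^*$ is a minimizer of $F_\beta$ with finite value.

## 4 Convergence via One Extra Step

### 4.1 Algorithm

Fix an initial point $\phi_0=(\theta_0,\alpha_0)$, an integer $K\ge0$ and $\lambda>0$. Put $\eta=\lambda/\sqrt{K+1}$. For $k=0,\dots,K$, draw an independent sample $\mathbf x_k\sim q$ and compute

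$$
t_k=r(\mathbf x_k)\,\mathbf 1_{\ell(\theta_k;\mathbf x_k)>\alpha_k},\qquad
g_k=\big(t_k\nabla\ell(\theta_k;\mathbf x_k),\;1-t_k\big),\qquad
\phi_{k+1}=\phi_k-\eta g_k. \tag{2}
$$

These are updates (12)–(13) of Kim et al. (2025), with the constant step size of the theorem of Meng and Gower (2023) that they invoke.

### 4.2 Theoretical Analysis

We take Theorem 1 of Kim et al. in the form derived in their Appendix A.1, namely inequality (29), with the hypotheses used there.

**Assumption 1 (Smooth convex losses and bounded parameters).** For every $\mathbf x$, the function $\ell(\cdot;\mathbf x)$ is nonnegative, convex and $L_1$-smooth, and $\|\nabla\ell(\cdot;\mathbf x)\|$ is $L_2$-Lipschitz. The parameters $\theta_0,\dots,\theta_{K+1}$ of the run have norm at most $\kappa$ almost surely.

Following Kim et al., define

$$
w^*(\mathbf x)=\sqrt{\Big(\sqrt{2L_1\ell(\theta_0;\mathbf x)}+2L_2\kappa\Big)^2+1},\qquad
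\hat v(q)=\mathbb E_{\mathbf X\sim p}\left[\frac{w^*(\mathbf X)^2}{(1-\beta)^2}\,\frac{p(\mathbf X)}{q(\mathbf X)}+1\right].
$$

**Theorem 1 (Convergence rate).** *Under Assumption 1, the iterates (2) satisfy*

$$
\mathbb E\left[F_\beta\Big(\frac1{K+1}\sum_{k=1}^{K+1}\phi_k\Big)-F_\beta(\phi^*)\right]
\le\frac{\|\phi_0-\phi^*\|^2}{2\lambda\sqrt{K+1}}
+\frac{K+2}{2K+2}\cdot\frac{\lambda\,\hat v(q)}{\sqrt{K+1}}. \tag{3}
$$

Replacing $(K+2)/(2K+2)$ by its upper bound $1$ gives exactly inequality (29) of Kim et al., for every $K\ge0$ and $\lambda>0$. The proof is in Appendix A.1. It does not depend on the following remarks.

**Remark 1 (The noise term is unchanged).** Since (3) involves the same $\hat v(q)$, the criterion of Kim et al. for $\hat v(q)\le\hat v(p)$, their Remark 2, applies to (3) as it stands.

**Remark 2 (The extra step costs no hypothesis).** The proof uses the bound on $\theta_{K+1}$, which is one of the averaged parameters. It assumes nothing about the auxiliary point $\theta_{K+2}$. The bound on $\theta_{K+1}$ cannot be omitted: if only $\theta_0,\dots,\theta_K$ are bounded by $\kappa$, the original inequality can fail (Appendix A.2).

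**Remark 3 (The cost of shifting one step at a time).** For a general convex $L$-Lipschitz objective $f$ with minimizer $z^*$, the model-based route sums inequalities of the form

$$
2\eta\,\mathbb E\big[f(z_{k+1})-f(z^*)\big]\le \mathbb E\|z_k-z^*\|^2-\mathbb E\|z_{k+1}-z^*\|^2+C\eta^2L^2, \tag{4}
$$

which gives the noise coefficient $C/2$. In this generality, (4) requires $C\ge3$ (Appendix A.3). The arXiv version of Davis and Drusvyatskiy (2019) displays (4) with $C=2$ for its convex rate, numbered Theorem 4.1 there, so that intermediate inequality needs a larger constant. Theorem 1 shows that the constant stated by Kim et al. is nevertheless correct.

## 5 Discussion and Limitations

Table 1 compares the three routes to the post-update average. Each uses a bound on the size of the subgradients, a telescoping sum and Jensen's inequality.

**Table 1: Remaining ingredients of each proof**

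| Route | Remaining ingredients | Noise coefficient |
|---|---|---|
| Kim et al. (2025), through Davis and Drusvyatskiy (2019) | Linear models, proximal form of the update, (B1)–(B4), Lipschitz continuity of the objective, one-step lemma for general models | $1$ as stated (see Remark 3) |
| Classical bound with a transfer step (Cesari and Colomboni, 2026; $G$-Lipschitz losses, $G^2$ in place of $\hat v(q)$) | Classical one-step inequality, Lipschitz continuity of the objective, bound on the distance between the two averages | $3/2$ |
| This paper | Classical one-step inequality | $(K+2)/(2K+2)$ |

The individual inequalities in our proof are known. Our contribution is the observation that summing over one more index removes the transfer step and recovers the full theorem. We do not simplify the classical analysis of the pre-update average itself. Like the original result, Theorem 1 assumes convex losses, bounded parameters, exact samples from $q$ and exact weights $p/q$. It does not account for the approximation error of guided diffusion.

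## A Technical Results

**Definition 1.** For $L>0$, we call a differentiable function $f$ *$L$-smooth* when $\nabla f$ is $L$-Lipschitz.

For such a function, integrating the gradient along a segment gives $f(\theta+h)\le f(\theta)+\langle\nabla f(\theta),h\rangle+\frac L2\|h\|^2$.

### A.1 Proof of Theorem 1

We may assume $\hat v(q)<\infty$. For the analysis only, draw one more independent sample $\mathbf x_{K+1}\sim q$ and define $g_{K+1}$ and $\phi_{K+2}$ by (2). In Steps 1 and 2, $k$ ranges over $0,\dots,K+1$.

**Step 1: Second moment.** Nonnegativity and smoothness give

$$
0\le\ell\Big(\theta_0-\tfrac1{L_1}\nabla\ell(\theta_0;\mathbf x);\,\mathbf x\Big)\le\ell(\theta_0;\mathbf x)-\frac{\|\nabla\ell(\theta_0;\mathbf x)\|^2}{2L_1}.
$$

Since $\|\theta_k-\theta_0\|\le2\kappa$, it follows that $\|\nabla\ell(\theta_k;\mathbf x)\|\le\sqrt{2L_1\ell(\theta_0;\mathbf x)}+2L_2\kappa$. As $0\le t_k\le r(\mathbf x_k)$,

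$$
\mathbb E\|g_k\|^2
=\mathbb E\Big[t_k^2\big(\|\nabla\ell(\theta_k;\mathbf x_k)\|^2+1\big)+1-2t_k\Big]
\le\mathbb E_{\mathbf X\sim q}\big[r(\mathbf X)^2w^*(\mathbf X)^2+1\big]=\hat v(q). \tag{5}
$$

In particular, $\phi_0,\dots,\phi_{K+2}$ are square integrable.

**Step 2: One update.** The vector $g_k$ is the gradient at $\phi_k$ of the convex function $(\theta,\alpha)\mapsto\alpha+t_k(\ell(\theta;\mathbf x_k)-\alpha)$. This function lies below $F_\beta(\cdot;\mathbf x_k)$ and equals it at $\phi_k$. Therefore

$$
\begin{aligned}
2\eta\big[F_\beta(\phi_k;\mathbf x_k)-F_\beta(\phi^*;\mathbf x_k)\big]
&\le2\eta\,\langle g_k,\phi_k-\phi^*\rangle\\
&=\|\phi_k-\phi^*\|^2-\|\phi_{k+1}-\phi^*\|^2+\eta^2\|g_k\|^2 .
\end{aligned}\tag{6}
$$

The sample $\mathbf x_k$ is independent of $\phi_k$. By (1) and Tonelli's theorem, applied to the positive parts, the bracket on the left has expectation

$$
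\Delta_k:=\mathbb E\big[F_\beta(\phi_k)\big]-F_\beta(\phi^*)\ge0 .
$$

**Step 3: Summation.** Sum (6) over $k=0,\dots,K+1$, take expectations and apply (5). Discarding $\Delta_0\ge0$ on the left and $-\mathbb E\|\phi_{K+2}-\phi^*\|^2\le0$ on the right leaves

$$
2\eta\sum_{k=1}^{K+1}\Delta_k\le\|\phi_0-\phi^*\|^2+(K+2)\,\eta^2\,\hat v(q). \tag{7}
$$

The function $F_\beta$ is an expectation of convex functions. By Jensen's inequality, the left side of (3) is therefore at most $\frac1{K+1}\sum_{k=1}^{K+1}\Delta_k$. Dividing (7) by $2\eta(K+1)=2\lambda\sqrt{K+1}$ gives (3). ∎

### A.2 Proof of Remark 2

Take $K=0$, $d_2=1$, $q=p$, $\beta=\frac12$, $\phi_0=(0,0)$ and $\ell(\theta;\mathbf x)=\frac12(\theta-1)^2$. Then $L_1=L_2=1$, and $|\theta_0|\le\kappa$ for any fixed $\kappa\ge0$. We have $F_\beta(\theta,\alpha)\ge\frac12(\theta-1)^2$, and $\phi^*=(1,0)$ is a minimizer with value $0$.

The update gives $\phi_1=(2\lambda,\lambda)$, so the optimality gap is at least $\frac12(2\lambda-1)^2$. The original bound is $\frac1{2\lambda}+\lambda\hat v(q)$, where $\hat v(q)$ does not depend on $\lambda$. It fails for large $\lambda$. ∎

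### A.3 Proof of Remark 3

Apply the noiseless subgradient method to $f(z)=|z|$, for which $z^*=0$. Its linear models satisfy (B1)–(B4) with $L=1$. Starting from $z_0=\varepsilon\in(0,\eta)$ gives $z_1=\varepsilon-\eta$, and (4) becomes

$$
2\eta(\eta-\varepsilon)\le\varepsilon^2-(\eta-\varepsilon)^2+C\eta^2 .
$$

This is equivalent to $C\ge3-4\varepsilon/\eta$. Letting $\varepsilon\downarrow0$ gives $C\ge3$. ∎
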